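\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newlist{thmlist}{enumerate}{1}
\setlist[thmlist]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=1pt,topsep=2pt}
\newcommand{\pitem}[1]{\leavevmode\par\noindent\textup{(#1)}\enspace\ignorespaces}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\zlp}{z_{\mathrm{LP}}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Entropy Thresholds for Integer Round-Up and\\ Branch-and-Price in Random Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when random bin packing instances without slack have the
integer round-up property. The $n$ weights are uniform on $\{1,\dots,M\}$,
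the capacity is their total divided by $m$, and $m$ is any number of bins
from $3$ to $n/\ln^{10}n$. There are two thresholds. Perfect packings
disappear at $\ln M\approx n\ln m/(m-1)$, as predicted in statistical
physics, whereas fractional perfect packings survive up to
$\ln M\approx nH(1/m)$, where $H$ is the binary entropy. Between the two,
almost every instance violates the round-up property. The value of the
Gilmore--Gomory relaxation does not change at the first threshold, but its
entropy locates it: a perfect packing exists when the entropy per item is
above an explicit constant, and does not when it is below. Between the
thresholds we also prove that branch-and-price with exact pricing,
Ryan--Foster branching and all rank-1 cuts on boundedly many rows needs
$2^{\Omega(n/\ln^2m)}$ nodes, which is exponential already for three bins.
\end{abstract}

\section{Introduction}\label{sec:intro}

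In the bin packing problem, items of given weights must be distributed
among as few bins of capacity $c$ as possible. The leading exact algorithms
solve the pattern relaxation of Gilmore and Gomory~\cite{gg} by column
generation, tighten it with cuts on a few rows~\cite{jepsen}, and branch on
pairs of items~\cite{rf,wei,dss,ataei}. They owe their success to the
integer round-up property (IRUP): on nearly all instances that have been
tested, the optimum is the value of the relaxation rounded up. The known
families of exceptions are constructed ones, from the example of
Marcotte~\cite{marcotte} and the instances of Caprara et
al.~\cite{caprara} to the recent instances with unbounded
gap~\cite{openai}. The augmented classes AI and ANI of Delorme, Iori and
Martello~\cite{dim}, the hardest benchmark for a decade, grow from a
non-IRUP kernel with fifteen items and total weight $3c$.

These classes have now been solved by da Silva et al.~\cite{dasilva}, who
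call for harder instances, and by the Lehmer branch-and-price of
Ataei~\cite{ataei}. The latter paper traces their difficulty to the absence
of slack. When the total weight is $mc$, a solution with $m$ bins must fill
every bin exactly, and the relaxation gives all full bins the same value.
It proposes an entropy on the patterns as an indicator of what the
relaxation leaves open, and it asks how far its combinatorial tools reach
on perfect-packing instances of another origin. This raises three questions
about a typical instance without slack. Does it have IRUP? Does the entropy
of its relaxation say anything about its integer solutions? Can
branch-and-price decide it with a small tree?

We answer the three questions for uniformly random weights. As the range
$M$ of the weights grows, integer perfect packings vanish well before
fractional ones, and in the window between the two thresholds IRUP fails
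with probability tending to one. For three bins the window is
\[
  (1.732\ldots)^n<M<(1.889\ldots)^n ,
\]
so the behaviour of the ANI kernel, with relaxation value $3$ and optimum
$4$, is the generic one there. The lower threshold is the point at which
the entropy of the relaxation per item crosses a constant $h_m$, which
tends to one nat as $m$ grows. Inside the window every tree built from pair
branchings and cuts on boundedly many rows has $2^{\Omega(n/\ln^2m)}$
nodes. When $m$ is close to $n/\ln^{10}n$ the weights have polylogarithmically many
bits and pricing takes quasi-polynomial time. The tree then has
$2^{n/\operatorname{polylog}n}$ nodes even if it may branch on arbitrary
properties of the bin of an item.

The closest earlier results concern number partitioning. Borgs, Chayes and
Pittel~\cite{bcp} found the threshold for perfect packings in two bins,
where the window is empty. For a fixed $m\ge3$, Bauke, Mertens and
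Engel~\cite{bme} predicted the threshold that we prove, and Bovier and
Kurkova~\cite{bk} obtained the corresponding scale for real weights and
bins of equal cardinality. For integer weights and fixed $m$,
Pittel~\cite{pittel} proved bounds that for $m=3$ give non-existence above
$\ln M\approx0.549n$ and existence, with positive probability, below
$\ln M\approx0.063n$. We close this gap and allow $m$ to grow. The limit of
one nat has a counterpart in the theorem of Cooper, Frieze, Molloy and
Reed~\cite{cfmr} on perfect matchings in random regular hypergraphs. Lower
bounds for branch-and-bound go back at least to the random knapsacks of
Chv\'atal~\cite{chvatal}, see also~\cite{ddm}, and Kurpisz et
al.~\cite{kurpisz} constructed scheduling instances that resist
lift-and-project on a configuration relaxation. We know of no earlier proof
that uniformly random instances violate IRUP or force large
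branch-and-price trees for bin packing. Among our tools,
Lemma~\ref{lem:approx} rests on a variant of Lueker's theorem on dense subset
sums~\cite{lueker}, the collision count in Lemma~\ref{lem:llt} follows
Impagliazzo and Naor~\cite{in}, and the adversaries of
Section~\ref{sec:trees} play the game of Pudl\'ak and
Impagliazzo~\cite{pi}.

Section~\ref{sec:model} defines the model and states the phase diagram and
the entropy criterion. Section~\ref{sec:perfect} constructs perfect
packings. Section~\ref{sec:frac} constructs fractional ones, simultaneously
in all large residual instances, and Section~\ref{sec:trees} derives the
lower bounds on trees from them. Section~\ref{sec:conclusion} concludes,
and Appendix~\ref{app} contains the Fourier estimates.

\section{Random Instances Without Slack}\label{sec:model}

This section introduces the two thresholds, states what happens on either
side of each, and proves the two bounds that need only a first moment.

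Write $[M]=\{1,\dots,M\}$ and $w(a)=\sum_{i\in a}w_i$. The random instance
has a weight vector $w$ that is uniform among the vectors in $[M]^n$ whose
total $W$ is divisible by $m$, and its capacity is $c=W/m$. The mean number
of items per bin is $k=n/m$, which need not be an integer. Throughout,
$\varepsilon\in(0,1)$ and an integer $t\ge1$ are fixed, $n\to\infty$, and
$m$ and $M$ are any functions of $n$ with
\begin{equation}\label{eq:range}
  m\ge3,\qquad k\ge\ln^{10}n,\qquad \ln M\ge\varepsilon k .
\end{equation}
Implied constants may depend on $\varepsilon$ and $t$, and ``with high
probability'' means with probability $1-o(1)$. Independent uniform weights
have $m\mid W$ with probability at least $1/(2m)$. An event of probability
$o(1/n)$ for independent weights therefore has probability $o(1)$ for the
random instance. In particular, with high probability the weights are
distinct and $W\ge nM/3$, so that $c\ge kM/3$.

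A pattern is a nonempty set $a\subseteq[n]$ with $w(a)\le c$, and it is
full if $w(a)=c$. The relaxation is
\[
  \zlp=\min\Bigl\{\sum_a\lambda_a:\ \sum_{a\ni i}\lambda_a\ge1\ \ (i\in[n]),\ \ \lambda\ge0\Bigr\},
\]
and $z^*$ is the optimum over integer $\lambda$. Adding the rows with
multipliers $w_i/c$ shows that $\zlp\ge m$, and that a solution of value
$m$ uses only full patterns and covers each item exactly once; this is the
slack identity of~\cite{ataei} at zero slack. Such a solution is a
fractional perfect packing, and a perfect packing if it is integer. For a
fractional perfect packing, $\lambda/m$ is a probability distribution on
the patterns. The \emph{entropy of the relaxation}, $\mathcal H$, is the
largest Shannon entropy of these distributions, in nats. Put
\[
  \alpha=\frac{n\ln m}{m-1},\qquad
  \beta=k\ln m+(n-k)\ln\frac m{m-1},\qquad
  h_m=\frac{\beta-\alpha}k=(m-1)\ln\frac m{m-1}-\frac{\ln m}{m-1}.
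\]
The sequence $h_m$ increases from $h_2=0$ and $h_3=0.2616\ldots$ to the
limit $1$.

\begin{theorem}[Phase diagram]\label{thm:phase}
  Each of the following statements holds with high probability.
  \begin{thmlist}
  \item If $\ln M\le\alpha-\varepsilon k$, then $\zlp=z^*=m$.
  \item If $\alpha+\varepsilon k\le\ln M\le\beta-\varepsilon k$, then
    $\zlp=m$ and $z^*=m+1$, so IRUP fails.
  \item If $\ln M\ge\beta+\varepsilon k$, then $\lceil\zlp\rceil=z^*=m+1$.
  \end{thmlist}
\end{theorem}

The relaxation has the same value in the first two phases. Its entropy
separates them, by a rule in which $M$ does not appear.

\begin{theorem}[Entropy criterion]\label{thm:entropy}
  Let $\ln M\le\beta-\varepsilon k$. With high probability,
  \begin{thmlist}
  \item $\mathcal H=\beta-\ln M+o(k)$;
  \item $z^*=m$ if $\mathcal H/k\ge h_m+\varepsilon$, and $z^*=m+1$ if
    $\mathcal H/k\le h_m-\varepsilon$.
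  \end{thmlist}
\end{theorem}

Both theorems are proved at the end of Section~\ref{sec:frac}. The next
lemma shows where $\alpha$ and $\beta$ come from.

\begin{lemma}[First moments]\label{lem:first}
  With high probability,
  \begin{thmlist}
  \item there is no perfect packing if $\ln M\ge\alpha+\varepsilon k$;
  \item for every fractional perfect packing $\lambda$, the entropy of
    $\lambda/m$ is at most $\beta-\ln M+2\ln n$.
  \end{thmlist}
\end{lemma}

\begin{proof}
  We work with independent weights.
  \pitem{i} A partition into $m$ nonempty sets has equal loads with
  probability at most $M^{-(m-1)}$. There are at most $m^n$ partitions, and
  $m^nM^{-(m-1)}\le e^{-(m-1)\varepsilon k}=o(1/n)$.
  \pitem{ii} Let $P(a)=m^{-|a|}(1-1/m)^{n-|a|}$. A given set satisfies
  $mw(a)=W$ with probability at most $1/M$, so by Markov's inequality
  $\sum_{a\text{ full}}P(a)\le n^2/M$ with probability at least $1-n^{-2}$.
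  Under $\lambda/m$ each item has probability $1/m$, so the mean of
  $\ln(1/P(a))$ is $\beta$. By Jensen's inequality the entropy of
  $\lambda/m$ is
  \[
    \beta+\sum_a\frac{\lambda_a}m\ln\frac{P(a)}{\lambda_a/m}
    \le\beta+\ln\sum_{a\text{ full}}P(a).\qedhere
  \]
\end{proof}

\section{Perfect Packings}\label{sec:perfect}

This section shows that perfect packings exist up to the bound of
Lemma~\ref{lem:first}(i). A direct second moment is obstructed by the
correlation between the loads of two partitions. Modulo an integer $Q$ this
correlation vanishes whenever the overlap graph of the partitions is
connected. We therefore reserve a few items to absorb the carries, and
compute both moments modulo $Q$. The reserved items need only polynomial
precision, which the following lemma supplies. Put
$\omega=\lceil\ln^2n\rceil$ and $\rho=M/n^8$.

\begin{lemma}[Approximate packing]\label{lem:approx}
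  With high probability, for every set $G$ of consecutive items and all
  real $T_1,\dots,T_m\ge3\omega M$ with sum $w(G)$, there is a partition of
  $G$ into $m$ parts in which the weight of part $j$ is within $2\rho$ of
  $T_j$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{theorem}[Perfect packings]\label{thm:perfect}
  If $\ln M\le\alpha-\varepsilon k$, a perfect packing exists with high
  probability.
\end{theorem}

\begin{proof}
  Let $g=\lceil k^{2/3}\rceil$ and $Q=\lfloor M/n^4\rfloor$. Let $G$ consist
  of the first $gm$ items, and let $B=[n-1]\setminus G$.

  \pitem{a} \emph{Perturbation.} Let $\psi$ be the law of the sum of two
  independent integers, one uniform on $\{0,\dots,Q-1\}$ and one with
  probabilities proportional to $e^{-|j|/Q}$, $j\in\mathbb Z$. It is uniform
  modulo $Q$, and
  \begin{equation}\label{eq:shift}
    \psi(j+z)\le e^{|z|/Q}\psi(j)\qquad(j,z\in\mathbb Z).
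  \end{equation}
  Let $y$ be the weight vector of a random instance. Independently, draw
  $x_i$ from $\psi$ for each $i\in B$, and set $x_i=0$ on $G$ and
  $x_n=-x(B)$. Translation by $x$ preserves the total weight. For fixed $x$,
  the total variation distance between $y+x$ and $y$ is thus the
  probability that $y+x$ leaves $[M]^n$, at most $2m\|x\|_1/M$. Its mean is
  $O(mnQ/M)=o(1)$, so it suffices to split $y+x$ into $m$ sets of weight $c$.
  Fix $y$ satisfying Lemma~\ref{lem:approx} and $y(G)\ge gmM/3$. Only $x$ is
  random from now on.

  \pitem{b} \emph{Carries.} Let $\mathcal F$ be the set of maps
  $f:B\to[m]$ in which every class has size within $g/10$ of $|B|/m$ and
  $y$-weight within $gM/10$ of $y(B)/m$. The sizes then lie in $[k-2g,k]$.
  By Bernstein's inequality a uniform map is outside $\mathcal F$ with
  probability at most $4me^{-\Omega(g^2/k)}=o(1)$. For $f\in\mathcal F$ and
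  an integer vector $d\in[-n^2,n^2]^{m-1}$ put
  \[
    T_j=c-y(f^{-1}j)-Qd_j\quad(j<m),\qquad
    T_m=c-y(f^{-1}m)-y_n+Q\sum_{j<m}d_j .
  \]
  These numbers sum to $y(G)$, and each is at least
  $y(G)/m-gM/10-2M\ge3\omega M$. Fix a partition of $G$ with weights
  $T_j-r_j$, where the integers $r_j=r_j(f,d)$ satisfy $|r_j|\le2\rho$. Let
  $E_{f,d}$ be the event that
  \[
    x(f^{-1}j)=Qd_j+r_j\qquad\text{for all }j<m .
  \]
  On this event, class $j$ of $f$ and part $j$ of $G$ form a full bin for
  each $j<m$, and the remaining items form the last full bin. Let $Z$ count
  the events $E_{f,d}$ that occur. We show that $\E Z^2\le(1+o(1))(\E Z)^2$,
  which gives $Z>0$ with high probability.

  \pitem{c} \emph{First moment.} Shift one coordinate in class $j$ by $r_j$,
  for each $j<m$. By inequality~\eqref{eq:shift}, replacing every $r_j$ by
  zero changes $\Prob(E_{f,d})$ by a factor $e^{O(m\rho/Q)}=1+o(1)$. With
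  high probability the second summands of all $x_i$ are at most $nQ/2$ in
  absolute value. Given such values, the first $m-1$ class sums are all
  divisible by $Q$ with probability exactly $Q^{-(m-1)}$, and the quotients
  lie in $[-n^2,n^2]$. Summing over $d$ and $f$ gives
  \[
    \E Z\ge(1-o(1))\,m^{|B|}Q^{-(m-1)} .
  \]

  \pitem{d} \emph{Second moment.} For $f,f'\in\mathcal F$, form the
  bipartite multigraph on two copies of $[m]$ in which item $i\in B$ joins
  $f(i)$ to $f'(i)$. Let $q$ be its number of components, and let $q_0\le
  q-1$ count those that contain neither copy of $m$. Take as roots both
  copies of $m$ and one vertex of each of these $q_0$ components, and choose
  a spanning forest with exactly one root in each tree.

  The event $E_{f,d}\cap E_{f',d'}$ prescribes the sum of $x$ over the edges
  at every vertex that is not a root. Working from the leaves, we find an
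  integer vector $z$ on the forest whose sums at these vertices are the
  corresponding $r_j(f,d)$ and $r_j(f',d')$. It has $\|z\|_1\le8m^2\rho=o(Q)$.
  By inequality~\eqref{eq:shift}, the probability of the event is at most
  $1+o(1)$ times the probability that these sums equal the corresponding
  $Qd_j$ and $Qd'_j$.

  The left and right sums of a component have the same total, and
  $4m\rho<Q$. So if the event is nonempty, the entries of $(d,d')$ at the
  $q_0$ additional roots are determined by the other entries. Moreover, the
  sums at the $2m-2-q_0$ vertices that are not roots are independent and
  uniform modulo $Q$, since they are a unitriangular function of the
  variables on the forest. Hence
  $\sum_{d,d'}\Prob(E_{f,d}\cap E_{f',d'})\le(1+o(1))Q^{-(2m-2)+q-1}$, and
  \begin{equation}\label{eq:second}
    \frac{\E Z^2}{(\E Z)^2}\le(1+o(1))\,m^{-2|B|}\sum_{f,f'\in\mathcal F}Q^{q-1}.
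  \end{equation}

  \pitem{e} \emph{Disconnected pairs.} The pairs with $q=1$ contribute at
  most $1+o(1)$ to bound~\eqref{eq:second}. Let $q\ge2$, fix $f$, and let
  $A_1,\dots,A_q$ and $A'_1,\dots,A'_q$ be the left and right sides of the
  components, all of which are nonempty. Put $\Phi=\sum_i|A_i|\ln(m/|A_i|)$.
  A uniform map sends every $f^{-1}A_i$ into $A'_i$ with probability at most
  \[
    \prod_i\bigl(|A'_i|/m\bigr)^{(k-2g)|A_i|}\le e^{-(k-2g)\Phi},
  \]
  by Gibbs' inequality. By concavity, $\Phi$ is smallest when $q-1$ of the
  sets $A_i$ are singletons, so
  \[
    \Phi\ge(q-1)\ln m+(m-q+1)\ln\frac m{m-q+1}\ge(q-1)\frac{m\ln m}{m-1}=(q-1)\frac\alpha k .
  \]
  The second inequality holds because the middle expression is concave in
  $q$, with equality at $q=1$ and $q=m$. Since $\ln Q\le\alpha-\varepsilon k$
  and $\alpha/k\le2\ln m$, we obtain
  \[
    Q^{q-1}e^{-(k-2g)\Phi}\le\exp\Bigl(-\Phi\Bigl(\frac{\varepsilon k}{2\ln m}-2g\Bigr)\Bigr)
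    \le\exp\Bigl(-\frac{\varepsilon k\Phi}{3\ln m}\Bigr).
  \]
  Let $u\ge1$ be the number of left vertices outside a largest $A_i$. Then
  $\Phi\ge u\ln2$. These vertices carry at most $uk$ edges, so their
  components have at most $2u$ right vertices, and there are $m^{O(u)}$
  choices for the components. The disconnected pairs therefore contribute
  at most $\sum_{u\ge1}m^{O(u)}e^{-\Omega(uk/\ln m)}=o(1)$.
\end{proof}

\section{Fractional Packings}\label{sec:frac}

This section shows that the relaxation has value $m$ up to the second
threshold, and keeps that value after any small set of items has been
removed or placed. Here and in Section~\ref{sec:trees} we assume that
$\ln M\le\beta-\varepsilon k$. A second moment cannot treat all residual
instances at once, as they are too numerous. We first prove a local limit
theorem for all residuals and most loads. One additional item, whose weight
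is independent of the exceptional loads, then gives all loads.

Let $\delta=\delta_0/\ln m$, where $\delta_0\in(0,1/100)$ is a constant
depending only on $\varepsilon$, chosen in Lemma~\ref{lem:llt}. Call
$p\in[0,1]^n$ \emph{admissible} if its entries are multiples of $n^{-2}$,
at most $3\delta n$ of them are zero, and the others satisfy
$|mp_i-1|\le10\delta$. Let $P_p$ be the law of the set $a$ that contains
each item $i$ independently with probability $p_i$, and let $\mu_p$ and
$\sigma_p^2$ be the mean and variance of $w(a)$ under $P_p$. An integer $x$
is \emph{typical} for $p$ if
\[
  \bigl|\sigma_p\sqrt{2\pi}\,P_p(w(a)=x)-1\bigr|\le k^{-1/4}
  \qquad\text{and}\qquad
  P_p\bigl(w(a)=x,\ |a|>3k/2\bigr)\le\frac1{nM}.
\]

\begin{lemma}[Local limit]\label{lem:llt}
  There are $\delta_0$ and $\zeta=e^{-\Omega(k/\ln^2m)}$ such that, for
  independent weights, the following holds with probability $1-o(1/n)$. For
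  every admissible $p$ we have $\sigma_p=\Theta(M\sqrt k)$, and all but at most $\zeta M$
  of the integers $x$ with $|x-\mu_p|\le(t+2)M$ are typical for $p$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{theorem}[Balanced completions]\label{thm:balanced}
  With high probability the following holds for every $V\subseteq[n]$ with
  $|V|\ge(1-\delta)n$ and every integer $s\in[(1-\delta)c,c]$. Put
  $q=s/w(V)$. There is a random set $a\subseteq V$, always of weight $s$ and
  size at most $2k$, such that
  \begin{thmlist}
  \item $\Prob(i\in a)=q$ for every $i\in V$;
  \item $\Prob(a\cap T=S)=(1+o(1))\,q^{|S|}(1-q)^{|T|-|S|}$ for all
    $S\subseteq T\subseteq V$ with $|T|\le t$, uniformly in $V,s,S,T$;
  \item if $V=[n]$ and $s=c$, the entropy of $a$ is at least
    $\beta-\ln M-o(k)$.
  \end{thmlist}
\end{theorem}

\begin{proof}
  Put $\ell=\lceil k^{1/4}\rceil$ and $\kappa=k^{-1/8}$, so that
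  $1/\ell=o(\kappa)$ and $\kappa=o(\delta)$ by assumption~\eqref{eq:range}.
  We work with independent weights and assume $W\ge nM/3$ and the conclusion
  of Lemma~\ref{lem:llt}.

  \pitem{a} \emph{Most loads.} Let $p$ be admissible with at most $2\delta n$
  zeros, and let $p^T$ be $p$ with its entries in $T$ set to zero. Call an
  integer $x$ with $|x-\mu_p|\le2M$ \emph{good} for $p$ if $x-w(S)$ is
  typical for $p^T$ whenever $S\subseteq T\subseteq\operatorname{supp}p$ and
  $|T|\le t$, and \emph{bad} otherwise. There are at most $\zeta'M$ bad
  integers, where $\zeta'=(2n+1)^t\zeta=e^{-\Omega(k/\ln^2m)}$. For good $x$,
  let $D_{p,x}$ be $P_p$ conditioned on $w(a)=x$ and $|a|\le2k-1$. We have
  \[
    P_p\bigl(a\cap T=S,\ w(a)=x\bigr)=P_p(a\cap T=S)\,P_{p^T}\bigl(w(a)=x-w(S)\bigr)
  \]
  and $\sigma_{p^T}=(1+O(1/n))\sigma_p$. The two conditions that define a
  typical integer therefore give
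  \begin{equation}\label{eq:traces}
    D_{p,x}(a\cap T=S)=\bigl(1+O(1/\ell)\bigr)P_p(a\cap T=S)\qquad(S\subseteq T,\ |T|\le t).
  \end{equation}

  \pitem{b} \emph{All loads.} The set of bad integers depends only on the
  weights in $\operatorname{supp}p$. Fix $p$ and $s\in[nM]$, and condition on
  these weights. If there are at most $\zeta'M$ bad integers, then for each
  item $v\notin\operatorname{supp}p$, independently, $s-w_v$ is bad with
  probability at most $\zeta'$. The probability that this happens for at
  least $n/(4\ell)$ items, for some such $p$ and $s$, is at most
  \[
    (n^2+1)^n\cdot nM\cdot2^n\,(\zeta')^{n/(4\ell)}=o(1/n),
  \]
  because $M\le e^\beta\le2^n$ and $k/(\ell\ln^2m)\ge\ln^5n$. We assume that
  it happens for none. The rest of the proof is deterministic.

  \pitem{c} \emph{Tilted laws.} Fix $V$ and $s$, and note that
  $1-\delta\le mq\le1/(1-3\delta)$. Split $V$ into $\ell$ groups of nearly
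  equal size, each with at least $n/(2\ell)$ items. Let $b\in[-1,1]^V$ satisfy
  $\sum_ib_iw_i=0$, and let $p^b$ equal $q(1+\kappa b_i)$ on $V$ and zero
  elsewhere, so that its mean load is $s$. We define a law $D_b$ in three
  steps. First choose a group $U$ uniformly. Set $p^b$ to zero on $U$,
  restore the mean load $s$ by scaling with a factor $1+O(1/\ell)$, and round
  to multiples of $n^{-2}$. The resulting $p$ is admissible, has at most
  $2\delta n$ zeros, and satisfies $|\mu_p-s|\le M$. Next choose $v$
  uniformly among the items of $U$ for which $s-w_v$ is good for $p$; by step
  (b) there are at least $n/(4\ell)$ of them. Finally add $v$ to a sample of
  $D_{p,s-w_v}$.

  The set obtained has weight $s$ and size at most $2k$. Let
  $S\subseteq T\subseteq V$ with $|T|\le t$. If $U$ misses $T$,
  equation~\eqref{eq:traces} gives the trace $S$ the probability
  $(1+O(1/\ell))P_{p^b}(a\cap T=S)$. At most $t$ groups meet $T$. For each of
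  them the trace has probability $O(q^{|S|})$, since a given item is chosen
  as $v$ with probability at most $4\ell/n=O(q)$. Hence
  \begin{equation}\label{eq:tilted}
    D_b(a\cap T=S)=\bigl(1+O(1/\ell)\bigr)P_{p^b}(a\cap T=S).
  \end{equation}
  As $\kappa\to0$, every mixture of the laws $D_b$ satisfies part (ii).

  \pitem{d} \emph{Exact marginals.} Let $\bar a^b\in\mathbb R^V$ be the
  vector of marginals of $D_b$. Because of the rounding there are finitely
  many such vectors. If the constant vector $q\mathbf 1$ were outside their
  convex hull, some $\pi\in\mathbb R^V$ would satisfy
  $\pi^\top(\bar a^b-q\mathbf 1)<0$ for all $b$. Both $\bar a^b$ and
  $q\mathbf 1$ have inner product $s$ with $w|_V$, so we may add to $\pi$ the
  multiple of $w|_V$ that minimizes $\|\pi\|_1$. The optimality condition of
  this minimization gives $b\in[-1,1]^V$ with $\sum_ib_iw_i=0$ and
  $b^\top\pi=\|\pi\|_1$. For this $b$, equation~\eqref{eq:tilted} yields
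  \[
    \pi^\top(\bar a^b-q\mathbf 1)\ge q\bigl(\kappa-O(1/\ell)\bigr)\|\pi\|_1\ge0,
  \]
  a contradiction. So some mixture also satisfies part (i).

  \pitem{e} \emph{Entropy.} Let $V=[n]$ and $s=c$. Each $p$ used above has
  $O(n/\ell)$ zeros. Its other entries, and the corresponding marginals of
  $D_{p,x}$, equal $(1+O(\kappa))/m$. The entropy of $D_{p,x}$ is therefore
  \[
    \E_{D_{p,x}}\ln\frac1{P_p(a)}+\ln P_p\bigl(w(a)=x,\ |a|\le2k-1\bigr)
    =\beta-\ln M+O(\kappa k\ln m),
  \]
  and $\kappa\ln m\to0$. Adding a fixed item $v$ does not change the entropy,
  so part (iii) follows from the concavity of entropy.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:phase} and~\ref{thm:entropy}]
  We first show that $z^*\le m+1$ with high probability, for every $M$
  allowed by assumption~\eqref{eq:range}. Apply Lemma~\ref{lem:approx} to
  $G=[n]$ with $T_j=c-2\rho$ for $j<m$. The first $m-1$ parts fit in one bin
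  each. The last part weighs at most $c+M$, so it fits in two bins.

  Part (i) of Theorem~\ref{thm:phase} is Theorem~\ref{thm:perfect}. If
  $\ln M\le\beta-\varepsilon k$, then $m$ times the law given by
  Theorem~\ref{thm:balanced} for $V=[n]$ and $s=c$ is a fractional perfect
  packing. With Lemma~\ref{lem:first}(i) this proves part (ii). If
  $\ln M\ge\beta+\varepsilon k$, the bound of Lemma~\ref{lem:first}(ii) is
  negative, so no fractional perfect packing exists and $\zlp>m$. This proves
  part (iii).

  Part (i) of Theorem~\ref{thm:entropy} combines Lemma~\ref{lem:first}(ii)
  with Theorem~\ref{thm:balanced}(iii). Given part (i), the two hypotheses of
  part (ii) imply $\ln M\le\alpha-\varepsilon k/2$ and
  $\ln M\ge\alpha+\varepsilon k/2$ respectively, and Theorem~\ref{thm:phase}
  applies with $\varepsilon/2$.
\end{proof}

\begin{remark}
  By Theorem~\ref{thm:balanced}, every item lies in a full bin that avoids
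  any prescribed set of at most $\delta n-1$ other items. The exchange and
  forced-bin rules of~\cite{ataei,dasilva} need an item whose completions all
  meet one set of at most two items. They therefore fix nothing on the random
  instance, even after any $\lfloor\delta n\rfloor-3$ items have been held back.
\end{remark}

\section{Branch-and-Price Trees}\label{sec:trees}

In the second phase an exact method has to prove that $m$ bins are not
enough. This section bounds the size of such a proof from below. Only nodes
are counted, so pricing, separation and the choice of branchings may take
any amount of time.

\begin{definition}[Refutations]
  A \emph{$t$-row cut} is an inequality
  $\sum_a\varphi(a\cap T)\lambda_a\le\varphi_0$, with $|T|\le t$, that holds
  for every partition of the items into $m$ possibly empty sets, whatever
  their loads. Each node of a tree has a set of allowed patterns, and the
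  root starts with all patterns. A node is \emph{pruned} if no fractional
  perfect packing on its allowed patterns satisfies all $t$-row cuts. A
  \emph{refutation} is a binary tree whose leaves are all pruned.
  \begin{thmlist}
  \item In a \emph{pair refutation}, each inner node selects two items. One
    child forbids the patterns that contain both, and the other forbids
    those that contain exactly one.
  \item In an \emph{item refutation}, each inner node selects an item and
    splits the patterns containing it into two arbitrary families, and each
    child forbids one family. In addition, any node may repeatedly forbid a
    pattern $a$ such that it would be pruned under the extra constraint
    $\lambda_a=1$.
  \end{thmlist}
\end{definition}

The $t$-row cuts include the subset-row cuts and all rank-1
Chv\'atal--Gomory cuts on at most $t$ rows; the solver of~\cite{ataei} uses
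$t\le5$. Pair refutations are the trees of Ryan and Foster~\cite{rf}. Item
refutations cover branching on pairs, on columns and on the position of an
item in its bin, together with reduced-cost fixing.

A \emph{partial packing} assigns at most $\delta n$ items to $m$ bins so
that each bin is either full or has load at most $\delta c$. Bins of the
second kind are \emph{open}, and we require at least three of them. The
unassigned items are \emph{free}. For the rest of the section we assume
$c\ge kM/3$ and the conclusion of Theorem~\ref{thm:balanced}.

\begin{lemma}[Local consistency]\label{lem:local}
  For every partial packing there is a fractional perfect packing that
  satisfies all $t$-row cuts and in which every pattern used is either one of the
  full bins, or the content of an open bin together with at most $2k$ free items.
\end{lemma}

\begin{proof}
  Let $V$ be the set of free items and $O$ the set of open bins. For $j\in O$
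  let $s_j$ be the residual capacity and $q_j=s_j/w(V)$, so that
  $\sum_jq_j=1$. Complete bin $j$ by the random set $a^j$ that
  Theorem~\ref{thm:balanced} gives for $(V,s_j)$. The laws of the completed
  bins and the full bins add up to a fractional perfect packing. To verify a
  cut, let $T$ be the set of free items among its rows. It suffices to find a
  random map $T\to O$ under which the preimage of each $j$ has the law of
  $a^j\cap T$, since the left side of the cut is then an average of its
  values on partitions.

  Write $[x]$ for the unit mass at $x$ in this proof, and put
  $\xi_{j,S}=\E\prod_{v\in S}(\mathbf 1_{v\in a^j}-q_j)$. The law of
  $a^j\cap T$ on $\{0,1\}^T$ is
  \begin{equation}\label{eq:expansion}
    \sum_{S\subseteq T}\xi_{j,S}\bigotimes_{v\in S}\bigl([1]-[0]\bigr)
    \bigotimes_{v\in T\setminus S}\operatorname{Bernoulli}(q_j).
  \end{equation}
  Theorem~\ref{thm:balanced} gives $\xi_{j,S}=0$ for $|S|=1$ and
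  $\xi_{j,S}=o(q_j^{|S|})$ for $|S|\ge2$. Since $|O|\ge3$ and the $q_j$ differ
  by a factor of at most $1/(1-\delta)$, we can split $O\setminus\{j\}$ into two parts of
  $q$-mass at least $1/5$ each. For $v\in S$ let $\nu_{j,S,v}$ be the law $q$
  conditioned on the first part if $v=\min S$, and on the second part
  otherwise. Consider the signed measure on $O^T$
  \[
    q^{\otimes T}+\sum_{j\in O}\ \sum_{S\subseteq T,\ |S|\ge2}\xi_{j,S}
    \bigotimes_{v\in S}\bigl([j]-\nu_{j,S,v}\bigr)\bigotimes_{v\in T\setminus S}q .
  \]
  The term $(j,S)$ contributes the term $S$ of expansion~\eqref{eq:expansion}
  to the law of the preimage of $j$. It contributes nothing to the law of the
  preimage of any $j'\ne j$, because for some $v\in S$ the law $\nu_{j,S,v}$
  avoids $j'$, and that factor projects to zero. The measure thus has the
  required marginals. At a map $f$, the correction divided by
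  $q^{\otimes T}(f)$ is at most
  \[
    o(1)\sum_{|S|\ge2}\ \sum_{j\in O}\ \prod_{v\in S}\bigl(\mathbf 1_{f(v)=j}+5q_j\bigr)
    \le o(1)\sum_{|S|\ge2}6^{|S|}=o(1)
  \]
  in absolute value. Hence the measure is nonnegative.
\end{proof}

\begin{theorem}[Size of refutations]\label{thm:trees}
  Let $\alpha+\varepsilon k\le\ln M\le\beta-\varepsilon k$. There is
  $\theta=\theta(\varepsilon)>0$ such that with high probability
  \begin{thmlist}
  \item every pair refutation has at least $2^{\theta n/\ln^2m}$ nodes;
  \item every item refutation has at least $2^{\theta m/\ln m-2}$ nodes.
  \end{thmlist}
\end{theorem}

\begin{proof}
  In both parts an adversary walks down from the root and maintains a partial
  packing, initially empty. At some nodes it tosses a coin to choose the
  child. If it cannot reach a leaf before its $J$th toss, the $2^J$ sequences
  of outcomes lead to different nodes.

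  \pitem{i} Let $r=\lceil\delta k/10\rceil$ and
  $J=\lfloor\delta^2n/100\rfloor$. If both selected items are assigned, the
  adversary follows its partial packing. If one is free and the other lies in
  a full bin, it answers ``apart''. Otherwise it tosses a coin, and assigns
  the free items of the pair to open bins so that the two are together or
  apart as the coin requires. Whenever an open bin has reached $r$ or $r+1$
  items, the adversary fills it with at most $2k$ free items. This is possible by
  Theorem~\ref{thm:balanced}, since the load of the bin is at most
  $(r+1)M\le\delta c$.

  During the first $J$ tosses at most $2J/r\le\delta m/5$ bins are filled, so
  at least three stay open, and at most $2J+4Jk/r\le\delta n$ items are
  assigned. The assignment thus remains a partial packing. The patterns of
  Lemma~\ref{lem:local} respect all answers given so far, so no node on the
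  walk is pruned.

  \pitem{ii} Let $J=\lfloor\delta m/2\rfloor-1$; we may assume $J\ge1$. The
  partial packing now consists of disjoint full bins with at most $2k$ items
  each, the \emph{chosen} bins, and of empty bins. A full pattern of at most
  $2k$ free items is \emph{available}. We maintain that all chosen and all
  available patterns are allowed.

  If the selected item lies in a chosen bin, the adversary moves to the child
  that allows this bin. If it is free and all available patterns containing
  it belong to one family, the adversary moves to the child that allows that
  family. Otherwise it tosses a coin to pick a family, chooses an available
  pattern of that family as a new bin, and moves to the child that allows it.
  No available pattern contains the item afterwards, so the invariant is
  preserved.

  As $2k(J+1)\le\delta n$, Lemma~\ref{lem:local} applies to the chosen bins,
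  and also to the chosen bins together with any one available pattern. In
  both cases it gives a solution that uses only chosen and available patterns.
  Hence no such pattern is ever forbidden by the additional rule, and no node
  on the walk is pruned.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For random instances without slack and with many items per bin, the
round-up property is governed by the entropy of the relaxation. The
relaxation has value $m$ until this entropy falls to zero, whereas an
integer solution needs $h_m$ nats per item. Between these levels almost every
instance violates IRUP, the exchange reductions do not apply, and
branch-and-price needs a tree of exponential or nearly exponential size.
Such instances are generated by drawing uniform weights from a suitable
range, and their optimum is $m+1$ with high probability.

One direction for further work is to lower the capacity. Our smallest hard
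instances have quasi-polynomial weights, and the results are asymptotic. A
heuristic comparison with the threshold for items that lie in no full bin
suggests that the window opens when the number of items per bin is about
$\ln\ln n$. We have not proved this, and it remains to be measured at which
sizes the window can be seen in computations.

Another direction is to strengthen the proof system.
Theorem~\ref{thm:trees} concerns trees and cuts on boundedly many rows. It
leaves open whether the same instances resist rank-1 cuts of unrestricted
support, general disjunctions over the patterns, and the reuse of refuted
residuals across branches.

\appendix
\section{Proofs}\label{app}

This appendix proves Lemmas~\ref{lem:approx} and~\ref{lem:llt}. Write
$\ee(u)=e^{2\pi iu}$, and $\|u\|$ for the distance from $u$ to the nearest
integer. For $w$ uniform on $[M]$, summing a geometric series gives
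\begin{equation}\label{eq:geometric}
  |\E\,\ee(uw)|\le\frac1{2M\|u\|},\qquad\text{so}\qquad
  \E\cos^2(\pi uw)\le\frac34\quad\text{if }\|u\|\ge\frac1M .
\end{equation}
We also use the bound
\begin{equation}\label{eq:bernoulli}
  |1-p+p\,\ee(u)|\le\exp\bigl(-2p(1-p)\sin^2\pi u\bigr).
\end{equation}
Both proofs treat the low frequencies by the following estimate.

\begin{lemma}[Low frequencies]\label{lem:major}
  Let $X=\sum_iw_i\xi_i$, where the $w_i\in[M]$ are fixed and the $\xi_i$ are
  independent Bernoulli variables with means $p_i\le1/2$. Let $\mu$,
  $\sigma^2$ and $\chi(u)=\E\,\ee(uX)$ be its mean, variance and
  characteristic function. Suppose that $K=\sum_ip_i\to\infty$ and that the
  items with $w_i\in[M/4,M/2]$ contribute at least $K/10$ to this sum. Then
  $\sigma=\Theta(M\sqrt K)$, and for real $x=\mu+O(M)$ and $0\le\tau\le M$,
  \[
    \int_{|u|\le1/M}(1-\tau|u|)\,\chi(u)\,\ee(-ux)\dd u=\frac{1+O(K^{-1/2})}{\sigma\sqrt{2\pi}} .
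  \]
\end{lemma}

\begin{proof}
  The estimate for $\sigma$ is immediate. For $|u|\le1/M$, the factors
  $\E\,\ee(uw_i(\xi_i-p_i))$ and $\exp(-2\pi^2u^2w_i^2p_i(1-p_i))$ differ by
  $O(p_i|Mu|^3)$. Both have modulus at most $1$, and by
  bound~\eqref{eq:bernoulli} at most $e^{-\Omega(p_iM^2u^2)}$ if
  $w_i\in[M/4,M/2]$. Replace the factors one at a time, and use
  $(1-\tau|u|)\ee(u(\mu-x))=1+O(|Mu|)$. The integrand then differs from
  $e^{-2\pi^2\sigma^2u^2}$ by $O(K|Mu|^3+|Mu|)\,e^{-\Omega(KM^2u^2)}$. This
  error integrates to $O(1/(KM))$, as does the Gaussian over $|u|>1/M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
  We work with independent weights. Call a set of $\omega$ consecutive items
  a window. Let $X$ be the weight of a uniform subset of a window $I$, and let
  $\tau=M/n^{18}\ge2$. Here $|\chi(u)|=\prod_{i\in I}|\cos\pi uw_i|$, so
  estimate~\eqref{eq:geometric} gives
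  \[
    \E\int_{1/M\le|u|\le1/\tau}|\chi(u)|\dd u\le\frac2\tau\Bigl(\frac34\Bigr)^{\omega/2}.
  \]
  By the inequalities of Markov and Hoeffding, with probability $1-o(1/n)$
  this integral is at most $1/(nM)$ for every window, and every window has at
  least $\omega/10$ weights in $[M/4,M/2]$. Consider the Fej\'er kernel
  \[
    F(z)=\int_{|u|\le1/\tau}(1-\tau|u|)\,\ee(uz)\dd u=\frac{\tau\sin^2(\pi z/\tau)}{\pi^2z^2}.
  \]
  For every real $x$ within $M$ of $w(I)/2$, Lemma~\ref{lem:major} shows that
  the mean of $F(X-x)$ over the subsets of $I$ is $\Omega(1/(M\sqrt\omega))$.
  Since $F(z)\le\tau/\rho^2=1/(n^2M)$ for $|z|\ge\rho$, some subset of $I$ has
  weight within $\rho$ of $x$.

  Now fix $G$ and $T_1,\dots,T_m$. For $0\le i\le|G|-\omega$, let $C_i$ be the
  weight of the first $i$ items of $G$ plus half the weight of the next
  $\omega$ items. This sequence increases in steps of at most $M$, from at
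  most $\omega M/2$ to at least $w(G)-\omega M/2$. For $j<m$, choose $i_j$
  with $C_{i_j}$ within $M$ of $L_j=T_1+\dots+T_j$. The first $i_j$ items and a
  subset of the following window form a set $S_j$ with $|w(S_j)-L_j|\le\rho$.
  As $T_{j+1}\ge3\omega M$, we have $i_{j+1}\ge i_j+\omega$, so the sets $S_j$
  are nested. With $S_0=\emptyset$ and $S_m=G$, the differences
  $S_j\setminus S_{j-1}$ form the required partition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:llt}]
  Let $\gamma=\varepsilon/(4\ln m)$, and let $U$ consist of the first
  $\lceil\gamma n\rceil$ items. We show that the subset sums outside $U$ have
  few collisions, and that the items of $U$ damp all high frequencies. Both
  properties pass to every admissible $p$.

  \pitem{a} \emph{Collisions.} Let $P_*$ be the product law with parameter
  $1/m$ on $[n]\setminus U$. Let $\mathcal S$ be the family of subsets of
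  $[n]\setminus U$ with size in $[(1-2\gamma)k,2k]$. Since
  $e^{-\beta}=(1-1/m)^n(m-1)^{-k}$, every $a\in\mathcal S$ has
  \[
    P_*(a)=(1-1/m)^{n-|U|}(m-1)^{-|a|}\le e^{-\beta+2\gamma k+2\gamma k\ln m}
    \le e^{-\beta+\varepsilon k}\le1/M .
  \]
  Two different sets have the same weight with probability at most $1/M$. By
  Markov's inequality, with probability at least $1-2/n^2$,
  \begin{equation}\label{eq:collisions}
    \sum_{a,a'\in\mathcal S:\ w(a)=w(a')}P_*(a)P_*(a')\le\frac{n^2}M .
  \end{equation}

  \pitem{b} \emph{High frequencies.} We claim that for some
  $\eta=\eta(\varepsilon)>0$, with probability $1-o(1/n)$,
  \begin{equation}\label{eq:damping}
    \bigl|\{i\in U:\ \sin^2(\pi uw_i)\ge\eta\}\bigr|\ge|U|/10
    \qquad\text{whenever }\|u\|\ge1/M .
  \end{equation}
  Let $L$ be a large constant integer, and let $u\in[0,1]$ be a multiple of
  $1/(nM)$ with $\|u\|\ge1/M$. Call item $i$ resonant if
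  $\sin^2(\pi uw_i)\le1/(10L)$. A resonant item has
  $\cos^{2L}(\pi uw_i)\ge0.9$, so by estimate~\eqref{eq:geometric} each item is
  resonant with probability at most $5/6$. Nine tenths of $U$ are therefore
  resonant with probability $e^{-\Omega(|U|)}$. This bound suffices for the
  $O(n)$ grid points with $\|ju\|\le\sqrt L/M$ for some $j\in[L]$.

  For the other grid points, expand $\cos^{2L}$ in its Fourier series. The
  coefficients are nonnegative and sum to $1$, and the constant term is at most
  $1/\sqrt L$. Estimate~\eqref{eq:geometric} then bounds the probability that
  an item is resonant by $2/\sqrt L$. Since $\ln M\le k\ln(em)=O(|U|)$, we can
  choose $L=L(\varepsilon)$ so that nine tenths of $U$ are resonant with
  probability at most $2^{|U|}(2/\sqrt L)^{0.9|U|}\le e^{-|U|}/M$. A union
  bound now covers all grid points. Moving $u$ by at most $1/(nM)$ changes
  $\sin^2(\pi uw_i)$ by $O(1/n)$, so property~\eqref{eq:damping} holds with
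  $\eta=1/(20L)$.

  \pitem{c} \emph{Admissible vectors.} Assume~\eqref{eq:collisions}
  and~\eqref{eq:damping}, and that at least $n/5$ weights lie in $[M/4,M/2]$,
  which fails with probability $e^{-\Omega(n)}$. Take $\delta$ to be a
  sufficiently small absolute constant times $\eta\gamma$, and let $p$ be
  admissible. In this step the constants in $O(\delta k)$ and
  $\Omega(\eta\gamma k)$ are absolute. Define
  \[
    f(x)=P_p\bigl(a\setminus U\in\mathcal S,\ w(a\setminus U)=x\bigr),\qquad
    g(x)=P_p\bigl(w(a\cap U)=x\bigr).
  \]
  The law of $w(a)$ is $f*g+r$ with $r\ge0$. The mean of $|a\setminus U|$ is
  $(1-\gamma)k+O(\delta k)$, so Chernoff's bound shows that $r$ has total mass
  $e^{-\Omega(\gamma^2k)}$. As $mp_i\le1+10\delta$ and
  $\sum_i|p_i-1/m|=O(\delta k)$, each member of $\mathcal S$ is at most
  $e^{O(\delta k)}$ times as likely to equal $a\setminus U$ under $P_p$ as under
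  $P_*$. Hence $\|f\|_2^2\le e^{O(\delta k)}n^2/M$. At most $3\delta n\le|U|/20$
  entries of $p$ vanish, so~\eqref{eq:bernoulli} and~\eqref{eq:damping} give
  $|\hat g(u)|\le e^{-\Omega(\eta\gamma k)}$ for $\|u\|\ge1/M$, where
  $\hat g(u)=\sum_xg(x)\ee(ux)$.

  By Fourier inversion, with $\chi$ the characteristic function of $w(a)$,
  \[
    P_p(w(a)=x)=\int_{|u|\le1/M}\bigl(\chi(u)-\hat r(u)\bigr)\ee(-ux)\dd u+r(x)+R(x),
  \]
  where $R(x)$ is the integral of $\hat f(u)\hat g(u)\ee(-ux)$ over
  $1/M\le|u|\le1/2$. Parseval's identity and the choice of $\delta$ give
  \[
    \sum_x|R(x)|^2\le e^{-\Omega(\eta\gamma k)}\|f\|_2^2\le e^{-\Omega(\eta\gamma k)}\,n^2/M .
  \]
  The integral of $|\hat r|$ over $|u|\le1/M$ is at most $1/(nM)$, and
  $P_p(|a|>3k/2)=e^{-\Omega(k)}$. Consequently, for all but
  $e^{-\Omega(k/\ln^2m)}M$ integers $x$, each of $r(x)$, $|R(x)|$ and
  $P_p(w(a)=x,\ |a|>3k/2)$ is at most $1/(nM)$. Lemma~\ref{lem:major} with
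  $\tau=0$ gives $\sigma_p=\Theta(M\sqrt k)$ and evaluates the main term. For
  the remaining $x$ with $|x-\mu_p|\le(t+2)M$ we obtain
  $\sigma_p\sqrt{2\pi}\,P_p(w(a)=x)=1+O(k^{-1/2})$, so these $x$ are typical.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{gg} P.C. Gilmore, R.E. Gomory: A linear programming approach to the cutting-stock problem. Operations Research 9 (1961).
\bibitem{jepsen} M. Jepsen, B. Petersen, S. Spoorendonk, D. Pisinger: Subset-row inequalities applied to the vehicle-routing problem with time windows. Operations Research 56 (2008).
\bibitem{rf} D.M. Ryan, B.A. Foster: An integer programming approach to scheduling. In: Computer Scheduling of Public Transport, North-Holland (1981).
\bibitem{wei} L. Wei, Z. Luo, R. Baldacci, A. Lim: A new branch-and-price-and-cut algorithm for one-dimensional bin-packing problems. INFORMS Journal on Computing 32 (2020).
\bibitem{dss} R.F.F. da Silva, R.C.S. Schouery: Solving cutting stock problems via an extended Ryan--Foster branching scheme and fast column generation. INFORMS Journal on Computing (2025).
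\bibitem{ataei} M. Ataei: Entropic column generation and Lehmer branch-and-price for bin packing problem. arXiv:2611.01251 (2026).
\bibitem{marcotte} O. Marcotte: An instance of the cutting stock problem for which the rounding property does not hold. Operations Research Letters 4 (1986).
\bibitem{caprara} A. Caprara, M. Dell'Amico, J.C. D\'iaz-D\'iaz, M. Iori, R. Rizzi: Friendly bin packing instances without integer round-up property. Mathematical Programming 150 (2015).
\bibitem{openai} OpenAI: Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math (2026).
\bibitem{dim} M. Delorme, M. Iori, S. Martello: Bin packing and cutting stock problems: mathematical models and exact algorithms. European Journal of Operational Research 255 (2016).
\bibitem{dasilva} R.F.F. da Silva, V.L. de Lima, R.C.S. Schouery, J.-F. C\^ot\'e, M. Iori: Polynomial and pseudopolynomial algorithms for two classes of bin packing instances. arXiv:2604.05152 (2026).
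\bibitem{bcp} C. Borgs, J. Chayes, B. Pittel: Phase transition and finite-size scaling for the integer partitioning problem. Random Structures \& Algorithms 19 (2001).
\bibitem{bme} H. Bauke, S. Mertens, A. Engel: Phase transition in multiprocessor scheduling. Physical Review Letters 90 (2003).
\bibitem{bk} A. Bovier, I. Kurkova: Poisson convergence in the restricted $k$-partitioning problem. Random Structures \& Algorithms 30 (2007).
\bibitem{pittel} B. Pittel: Perfect partitions of a random set of integers. arXiv:2210.00656 (2022).
\bibitem{cfmr} C. Cooper, A. Frieze, M. Molloy, B. Reed: Perfect matchings in random $r$-regular, $s$-uniform hypergraphs. Combinatorics, Probability and Computing 5 (1996).
\bibitem{chvatal} V. Chv\'atal: Hard knapsack problems. Operations Research 28 (1980).
\bibitem{ddm} S.S. Dey, Y. Dubey, M. Molinaro: Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807 (2021).
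\bibitem{kurpisz} A. Kurpisz, M. Mastrolilli, C. Mathieu, T. M\"omke, V. Verdugo, A. Wiese: Semidefinite and linear programming integrality gaps for scheduling identical machines. Mathematical Programming 172 (2018).
\bibitem{lueker} G.S. Lueker: Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures \& Algorithms 12 (1998).
\bibitem{in} R. Impagliazzo, M. Naor: Efficient cryptographic schemes provably as secure as subset sum. Journal of Cryptology 9 (1996).
\bibitem{pi} P. Pudl\'ak, R. Impagliazzo: A lower bound for DLL algorithms for $k$-SAT. In: Proceedings of SODA (2000).
\end{thebibliography}

\end{document}
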